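\documentclass[twoside,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def\R{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\Normal{\mathcal{N}}
\def\Aff{\mathcal{Z}}
\def\KL{\mathrm{KL}}
\def\tr{\mathrm{tr}}
\def\tow{\mathrm{tow}}

\begin{document}

\title{Entropy Collapse in Trajectory-based Policy Optimization:\\ From Polynomial Time to a Tower of Exponentials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Trajectory-based policy optimization improves a sequence of linear-Gaussian controllers inside Kullback-Leibler (KL) trust regions. The MOTO algorithm of Akrour et al.\ also limits the entropy that each controller may lose per iteration, a constraint supported so far by experiments and by an informal argument about non-stationary objectives. In this article we prove that the rate of entropy reduction makes the difference between polynomial and non-elementary running time. We exhibit a scalar linear system with smooth, strongly convex and polynomially conditioned costs on which MOTO, given exact policy evaluation, needs a number of iterations that is a tower of exponentials of height linear in the horizon. A variant with non-linear dynamics gives the same bound when the entropy constraint is removed. Conversely, with a small enough step-size and entropy reduction rate, MOTO improves at every iteration and converges geometrically to the global optimum on sufficiently excited linear systems with smooth and strongly convex costs. For deterministic systems the number of rollouts is polylogarithmic in the accuracy. Finally, a single trust region for the whole trajectory still takes exponential time on a scalar linear-quadratic regulator, and slow entropy reduction again restores polynomial time.
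\end{abstract}

\section{Introduction}
\label{sec:intro}
Trajectory-based methods represent a policy by one linear-Gaussian controller per time-step and improve it in steps of bounded KL divergence \citep{Levine14,Chebotar17}. The MOTO algorithm \citep{Akrour18} does so without a model of the dynamics. It fits a quadratic Q-Function at each time-step and optimizes it in closed form under two constraints: the expected KL to the previous controller is at most $\epsilon$, and the entropy drops by at most $\beta_0$. The analysis of \citet{Akrour18} concerns the first constraint and a single update. It does not say whether the optimal policy is reached, or when.

The second constraint was motivated by an observation specific to sequential decisions. The objective of each controller changes when the other controllers change, so a controller that gives up its exploration too early may be unable to follow. We show in this article that the effect can be extremely large. A controller that is optimal for its current objective spends its trust region on reducing its variance. After $N$ such iterations its standard deviation is about $e^{-\beta_0N}$. Since the KL measures displacements in standard deviations, it then needs about $e^{\beta_0N}$ iterations to move by a constant. If the preceding controller is waiting for that move, the argument repeats with $e^{\beta_0N}$ in place of $N$.

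In Sec.~\ref{sec:tower} we realize this recursion on a one-dimensional reaching task with a soft rate limit. The dynamics are linear, the costs are smooth and strongly convex, and all constants are polynomial in the horizon $T$. Yet the cost of MOTO stays above $T/8$ times the optimum for a number of iterations that is a tower of $T-1$ exponentials. The largest lower bound we know for a standard policy optimization method is doubly exponential in the effective horizon \citep{Li23}.

In Sec.~\ref{sec:poly} we prove that the entropy constraint is also the remedy. If $\beta_0$ is small compared to $\sqrt\epsilon$ and large compared to $\epsilon$, by polynomial factors, then the unmodified algorithm improves monotonically and reaches accuracy $\delta$ in a polynomial multiple of $\log(1/\delta)$ iterations. This holds on a class of convex control problems whose Q-Functions need not be quadratic, and it tolerates the errors of Monte-Carlo evaluation. The class contains the reaching task. On that task, changing only $\beta_0$, by a factor polynomial in $T$, moves the running time from a polynomial to a tower.

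One might attribute the slowdown entirely to the use of a separate trust region per time-step. Sec.~\ref{sec:joint} shows that with one constraint for the whole trajectory, the update takes exponential time on a scalar, time-invariant Linear-Quadratic Regulator (LQR) for every fixed $\beta_0$. It takes polynomial time when $\beta_0$ is of order $\sqrt\epsilon/T$.

\section{Notation}
\label{sec:notation}
We consider a Markov Decision Process of horizon $T$ with states $s_t\in\R^{d_s}$ and actions $a_t\in\R^{d_a}$. We use costs $c_t(s,a)$ in place of rewards, so that $J(\pi)=\EE\sum_{t=1}^Tc_t(s_t,a_t)$ is to be minimized. A policy consists of controllers $\pi_t(\cdot|s)=\Normal(m_t(s),\Sigma_t)$ with $m_t(s)=K_ts+k_t$ and $\Sigma_t\succ0$. When $d_a=1$ we write $\Sigma_t=\sigma_t^2$. The Q-Function, V-Function and state distribution at time-step $t$ are $Q_t$, $V_t$ and $\rho_t$. A superscript $i$ indicates the iteration. When it is omitted, a prime marks the next iteration.

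We write $|\cdot|$ for the Euclidean and operator norms, $|\cdot|_F$ for the Frobenius norm, and $\|x\|=(\EE|x|^2)^{1/2}$ for a random vector $x$. For a function $u$ of the state at time-step $t$, $\|u\|$ means $\|u(s_t)\|$ under the current policy. Throughout, $\epsilon\in(0,1]$ and $\beta_0\in(0,\infty]$, where $\beta_0=\infty$ removes the entropy constraint. The tower function is defined by $\tow(0)=0$ and $\tow(j+1)=e^{\tow(j)}$. Already $\tow(5)>10^{10^6}$.

\section{The Policy Update}
\label{sec:update}
We first recall the update of \citet{Akrour18} and then derive its basic properties for scalar actions.

\subsection{Optimization Problem}
Let $\tilde Q_t$ be the least-squares approximation of $Q_t$ by a quadratic function under the current distribution of $(s_t,a_t)$. We write it as
\[
\tilde Q_t(s,a)=\tilde Q_t(s,m_t(s))+g_t(s)^\top(a-m_t(s))+\tfrac12(a-m_t(s))^\top H_t(a-m_t(s)),
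\]
with $g_t$ affine. Suppose that $(s_t,a_t)$ is Gaussian and that $Q_t$ has a Lipschitz gradient. By Gaussian integration by parts \citep[see e.g.][]{Opper09}, $\tilde Q_t$ then has the same expected gradient and Hessian as $Q_t$, and $\nabla\tilde Q_t$ is the orthogonal projection of $\nabla Q_t$ on the affine functions. If $\rho_t$ is degenerate, these statements and the update below are understood on its support. For linear dynamics this support is the same for all policies.

For a new controller with mean $m_t+u$ and covariance $\Sigma'$, the change of the expected $\tilde Q_t$ and the expected KL to the current controller, both under $\rho_t$, are
\begin{align}
S_t&=\EE\big[g_t^\top u+\tfrac12u^\top H_tu\big]+\tfrac12\tr\big(H_t(\Sigma'-\Sigma_t)\big),\label{eq:S}\\
\KL_t&=\tfrac12\|\Sigma_t^{-1/2}u\|^2+\tfrac12\big(\tr(\Sigma_t^{-1}\Sigma')-d_a-\log\det(\Sigma_t^{-1}\Sigma')\big).\label{eq:KL}
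\end{align}
An iteration of MOTO solves, separately for every time-step,
\begin{equation}
\label{eq:moto}
\text{minimize } S_t\quad\text{subject to}\quad\KL_t\le\epsilon,\qquad\tfrac12\log\det\Sigma_t-\tfrac12\log\det\Sigma'\le\beta_0.
\end{equation}
In practice $\tilde Q_t$ and $\rho_t$ are estimated from rollouts. We speak of \emph{exact evaluation} when they are known.

\subsection{Closed Form Update}
In all our problems $H_t\succ0$. The program \eqref{eq:moto} is then convex and the current controller is strictly feasible. Its optimality conditions give
\begin{equation}
\label{eq:closed}
u=-(\eta\Sigma_t^{-1}+H_t)^{-1}g_t,\qquad\Sigma'=(\eta+\omega)(\eta\Sigma_t^{-1}+H_t)^{-1},
\end{equation}
with multipliers $\eta,\omega\ge0$ and $\eta+\omega>0$. The KL constraint is active if $\eta>0$ and the entropy constraint is active if $\omega>0$.

We call $m_t-H_t^{-1}g_t$ the \emph{greedy mean}. For $d_a=1$, we say that time-step $t$ is \emph{idle} at a given iteration if its mean is close to the greedy mean, in the sense that $\|g_t/H_t\|\le\sqrt\epsilon\,\sigma_t$.

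\begin{lemma}
\label{lem:scalar}
Let $d_a=1$ and $\beta=\min\{\beta_0,\sqrt\epsilon/2\}$. The update moves the mean a fraction $\alpha\in(0,1]$ of the way to the greedy mean and sets $\sigma_t'=e^{-b}\sigma_t$, where
\[
0\le b\le4\beta,\qquad1-\alpha\le e^{-2b},\qquad\|m_t'-m_t\|\le\sqrt{2\epsilon}\,\sigma_t.
\]
If the time-step is idle then $b\ge\beta$. If it is idle and $\beta_0\le\sqrt\epsilon/2$ then $\alpha=1$.
\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:closed}, $1-\alpha=\eta/(\eta+H_t\sigma_t^2)$ and $e^{-2b}=(\eta+\omega)/(\eta+H_t\sigma_t^2)$. Hence $1-\alpha\le e^{-2b}$. Either $\omega=0$ and $e^{-2b}=1-\alpha$, or $\omega>0$ and $b=\beta_0$, so $b\ge0$ in both cases. The second term of Eq.~\eqref{eq:KL} is $\varphi(b)=\frac12(e^{-2b}-1+2b)$, and $b^2/(1+b)\le\varphi(b)\le b^2$ for $b\ge0$. The KL constraint therefore gives the bound on the mean and $b\le2\sqrt\epsilon$. Together with $b\le\beta_0$ this yields $b\le4\beta$.

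At an idle time-step the first term of Eq.~\eqref{eq:KL} is at most $\epsilon/2$. If $\eta>0$, then $b^2\ge\varphi(b)\ge\epsilon/2$, which is impossible when $\beta_0\le\sqrt\epsilon/2$. If $\eta=0$, then $\alpha=1$, $\omega>0$ and $b=\beta_0$.
\end{proof}

\section{Non-Elementary Time under Fast Entropy Reduction}
\label{sec:tower}
Lemma~\ref{lem:scalar} says that an idle controller loses its mobility at a geometric rate and never regains it. We now build a task in which each time-step stays idle until the next one has moved a long way. Evaluation is exact in this section, and $\beta=\min\{\beta_0,\sqrt\epsilon/2\}$.

\subsection{A Rate-Limited Reaching Task}
Let $T\ge2$ and $\mu=T^{-3}$. Let $\psi(x)=\frac12(|x|-\ell)_+^2$ for a limit $\ell$ that satisfies
\begin{equation}
\label{eq:ell}
\ell\ge C_0\Big(\frac{T\sqrt\epsilon}{\beta}+\log\frac1\epsilon\Big),
\end{equation}
where $C_0\ge24$ is a sufficiently large absolute constant. In particular $\ell\ge48T$. The \emph{linear task} has $s_1=0$, $s_{t+1}=a_t$ and
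\[
c_t(s,a)=\frac\mu2(s^2+a^2)+\mathbf 1_{\{t\ge2\}}\,\psi(a-s)+\mathbf 1_{\{t=T\}}\,\frac12(a-2T\ell)^2.
\]
The action is a commanded position. Changing it by more than $\ell$ in one step is penalized, and the last position should be near $2T\ell$. Each cost is $\mu$-strongly convex with a $4$-Lipschitz gradient. The initial policy has $K_t=k_t=0$ and $\sigma_t=1$.

Let $\bar a_t=\EE a_t$ and $\bar a_0=0$. For $t\ge2$ let $p_t=\Pr(|a_t-a_{t-1}|>\ell)$ and $q_t=\EE\psi'(a_t-a_{t-1})$, and let $p_1=q_1=0$. Put $\gamma_t=\EE\,\partial_aQ_t$. We have $Q_t(s,a)=c_t(s,a)+V_{t+1}(a)$, and $V_{t+1}(s)$ is the average of $Q_{t+1}(s,K_{t+1}s+k_{t+1}+\xi)$ over the exploration noise $\xi$. Differentiating gives $\EE\,\partial_s\partial_aQ_t=-p_t$ and, for $t<T$,
\begin{equation}
\label{eq:rec}
\begin{aligned}
\gamma_t&=2\mu\bar a_t+q_t-q_{t+1}+K_{t+1}\gamma_{t+1},\\
H_t&=2\mu+p_t+(1-2K_{t+1})p_{t+1}+K_{t+1}^2H_{t+1},
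\end{aligned}
\end{equation}
with $\gamma_T=(1+\mu)\bar a_T+q_T-2T\ell$ and $H_T=1+\mu+p_T$. The greedy mean is $G_ts+\hat k_t$, where
\begin{equation}
\label{eq:greedy}
G_t=p_t/H_t,\qquad\hat k_t=\bar a_t-\gamma_t/H_t-G_t\bar a_{t-1}.
\end{equation}
Since $V_{t+1}$ is convex, $H_t\ge\mu+p_t$. Thus $G_t\in[0,1]$, and $K_t\in[0,1]$ at all iterations by Lemma~\ref{lem:scalar}. It follows that
\begin{equation}
\label{eq:speed}
H_t\le4T,\qquad\mathrm{Var}(a_t-a_{t-1})\le\sum_{r\le t}\sigma_r^2,\qquad|\bar a_t'-\bar a_t|\le\sqrt{2\epsilon}\sum_{r\le t}\sigma_r.
\end{equation}
The first bound comes from Eq.~\eqref{eq:rec}, and the second from $\mathrm{Var}\,a_t=K_t^2\,\mathrm{Var}\,a_{t-1}+\sigma_t^2$. The third comes from $\bar a_t'-\bar a_t=K_t'(\bar a_{t-1}'-\bar a_{t-1})+\EE[(m_t'-m_t)(s_t)]$.

We analyze the linear task when $\beta_0\le\sqrt\epsilon/2$. To cover every $\beta_0$ we also use a \emph{non-linear task}, which encodes the same position differently. Let $\chi_0,\chi_1,\dots$ be independent uniform signs, let $s_1=\chi_0$ and $s_{t+1}=\chi_te^{a_t}$, and let the costs be $c_t(\log|s|,a)$. The initial policy is unchanged. While all gains vanish, $Q_t$ is even in $s$, and $s_t$ is symmetric and independent of $a_t$. The least-squares fit then has no term in $sa$, so the gains remain zero. Its terms in $a$ are those of the quadratic fit of $\EE_{s_t}Q_t(s_t,a)$. Hence Eqs.~\eqref{eq:rec}--\eqref{eq:speed} hold with $K_t=G_t=0$. The next two lemmas apply to both cases.

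\subsection{Propagation of the Collapse}
Define $N_0=0$ and $N_{j+1}=\lceil e^{\beta N_j}/\beta\rceil$. This sequence is increasing and $\beta N_j\ge\tow(j)$. Consider the following statement.
\begin{quote}
$(\mathrm P_j)$\quad Every time-step $t\le T-j$ is idle at all iterations $i<N_j$, and satisfies $|\bar a_t^i|\le1$ at all iterations $i\le N_j$.
\end{quote}
Statement $(\mathrm P_0)$ is trivially true. We first show that a collapsed controller hides the goal from all earlier time-steps for an exponentially long period.

\begin{lemma}
\label{lem:shield}
Assume $(\mathrm P_j)$ for some $j\le T-2$ and let $F=T-j$. Then for all $t<F$ and $i\le N_{j+1}$,
\[
G_t^i+|\hat k_t^i|\le\frac{\beta\sqrt\epsilon}{10}\,e^{-4\beta(i+1)}.
\]
\end{lemma}

\begin{proof}
For $i\le N_{j+1}$ put $y_i=e^{\beta\min\{i,N_j\}}\ge1$ and $\theta_i=e^{-\ell y_i}$. We drop the index $i$ where possible. The definition of $N_{j+1}$ gives $\beta i\le2y$. By $(\mathrm P_j)$ and Lemma~\ref{lem:scalar}, $\sigma_t\le1/y$ for $t\le F$, while $\sigma_t\le1$ for all $t$.

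\emph{Means.} By Eq.~\eqref{eq:ell}, $\sqrt{2\epsilon}\,Ti\le3Ty\sqrt\epsilon/\beta\le\ell y/8$. Summing the last bound of Eq.~\eqref{eq:speed} from iteration $0$ gives $|\bar a_t|\le\ell y/8$ for all $t$. For $t\le F$ we use $(\mathrm P_j)$ up to iteration $N_j$ and sum from there, which gives $|\bar a_t|\le1+\ell/8\le\ell/4$.

\emph{Gradients.} For all $t$, $|q_t|\le\ell y/4+\sqrt T\le\ell y/2$. Hence $|\gamma_T|\le\ell y+2T\ell$ and $|\gamma_t|\le2\ell y+|\gamma_{t+1}|$, so that $|\gamma_t|\le4T\ell y$.

\emph{Tails.} For $2\le t\le F$, the variable $a_t-a_{t-1}$ is Gaussian, with mean at most $\ell/2$ in absolute value and variance at most $T/y^2$. As $\ell\ge48T$, for every $v\ge0$ we have
\[
\Pr(|a_t-a_{t-1}|>\ell+v)\le2\exp\Big(-\frac{(\ell/2+v)^2y^2}{2T}\Big)\le2e^{-6\ell y-v}.
\]
Setting $v=0$, and integrating over $v$, gives $p_t\le\theta^2$ and $|q_t|\le\theta^2$ for $t\le F$.

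\emph{Gains.} We claim that $K_t^i\le T^3\theta_i$ for $t\le F$. This is trivial for the non-linear task and for $i=0$. In the linear task $G_t^i\le p_t^i/\mu\le T^3\theta_i^2$, and idle time-steps have $\alpha=1$. So for $1\le i\le N_j$ we have $K_t^i=G_t^{i-1}\le T^3\theta_{i-1}^2\le T^3\theta_i$, using $y_i\le2y_{i-1}$. From iteration $N_j$ on, $\theta_i$ is constant and $K_t^{i+1}$ is a convex combination of $K_t^i$ and $G_t^i$. This proves the claim.

Now let $t<F$. Inserting these bounds in Eq.~\eqref{eq:rec} yields
\[
|\gamma_t-2\mu\bar a_t|\le6T^4\ell y\theta,\qquad|H_t-2\mu|\le6T^4\theta.
\]
Since $H_t\ge T^{-3}$ and $|\bar a_t|\le\ell/4$, we obtain $|\bar a_t-\gamma_t/H_t|\le8T^7\ell y\theta$. By Eq.~\eqref{eq:greedy},
\[
G_t+|\hat k_t|\le9T^7\ell y\,e^{-\ell y}.
\]
Finally $e^{4\beta(i+1)}\le e^{8y+2}$, and Eq.~\eqref{eq:ell} gives $T\le\ell$ and $1/(\beta\sqrt\epsilon)\le\ell e^{\ell/C_0}$. The ratio of the two sides of the asserted inequality is thus at most $90\,\ell^9y\exp(2+\ell/C_0-(\ell-8)y)$. This is below one for all $y\ge1$ and $\ell\ge C_0$ when $C_0$ is large enough.
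\end{proof}

The greedy means of the earlier time-steps therefore stay smaller than their shrinking standard deviations. This keeps them idle.

\begin{lemma}
\label{lem:induct}
For $j\le T-2$, $(\mathrm P_j)$ implies $(\mathrm P_{j+1})$.
\end{lemma}

\begin{proof}
Let $F=T-j$, $\nu=\beta\sqrt\epsilon/10$ and $r_t^i=(K_t^i+|k_t^i|)/\sigma_t^i$. Lemma~\ref{lem:scalar} gives $\sigma_t^{i+1}\ge e^{-4\beta(i+1)}$, so by Lemma~\ref{lem:shield},
\begin{equation}
\label{eq:small}
G_t^i+|\hat k_t^i|\le\nu\sigma_t^{i+1}\le\nu\sigma_t^i\qquad(t<F,\ i\le N_{j+1}).
\end{equation}
We show by induction on $i\le N_{j+1}$ that $r_t^i\le\sqrt\epsilon/5$ for all $t<F$. Initially $r_t^0=0$.

If the bound holds at iteration $i$, then $K_t+|k_t|\le1/5$ for $t<F$. A forward induction over these time-steps gives $|\bar a_t|\le1/5$ and $\|a_t\|\le5/4$. By Eq.~\eqref{eq:small}, the distance between the mean and the greedy mean is at most $\frac54(\sqrt\epsilon/5+\nu)\sigma_t\le\sqrt\epsilon\,\sigma_t$. So time-step $t$ is idle and $b\ge\beta$. Using $1-\alpha\le e^{-2b}$ and Eq.~\eqref{eq:small},
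\[
r_t^{i+1}\le(1-\alpha)e^{b}r_t^i+\nu\le e^{-\beta}\frac{\sqrt\epsilon}5+\frac\beta2\cdot\frac{\sqrt\epsilon}5\le\frac{\sqrt\epsilon}5.
\]
This closes the induction, and both parts of $(\mathrm P_{j+1})$ were obtained along the way.
\end{proof}

Applying Lemma~\ref{lem:induct} $T-1$ times immobilizes the first controller and results in our main lower bound.

\begin{theorem}
\label{th:tower}
Let $\ell$ satisfy Eq.~\eqref{eq:ell}. Run MOTO with exact evaluation, either on the linear task with $\beta_0\le\sqrt\epsilon/2$ or on the non-linear task with any $\beta_0\in(0,\infty]$. The infimum of $J$ over linear-Gaussian policies is at most $4\ell^2$, whereas
\[
J(\pi^i)\ge\frac{T\ell^2}2\qquad\text{for all }i\le\frac{\tow(T-1)}{\beta}.
\]
\end{theorem}

\begin{proof}
The constant action $2T\ell$ costs at most $\mu T(2T\ell)^2=4\ell^2$, and it is a limit of linear-Gaussian policies. By $(\mathrm P_{T-1})$, $|\bar a_1^i|\le1$ for $i\le N_{T-1}$. At these iterations the $T$ numbers $(|\bar a_t-\bar a_{t-1}|-\ell)_+$, $2\le t\le T$, and $|\bar a_T-2T\ell|$ sum to at least $2T\ell-1-(T-1)\ell\ge T\ell$. By Jensen's inequality $J(\pi^i)$ is at least half the sum of their squares, hence at least $T\ell^2/2$.
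\end{proof}

For fixed hyper-parameters one can take $\ell=O(T)$, so the linear task has only coefficients of polynomial size. It covers in particular $\epsilon=0.1$ and $\beta_0=0.1$, two values used in the experiments of \citet{Akrour18}.

\section{Monotonic Improvement in Polynomial Time under Slow Entropy Reduction}
\label{sec:poly}
Condition \eqref{eq:ell} involves the ratio $\beta_0/\sqrt\epsilon$, which measures the entropy lost per standard deviation travelled. We now show that when this ratio is small enough, the policy stays within a bounded number of standard deviations of the optimum while all variances shrink together. The argument follows the pattern of path-following methods \citep{Nesterov94}, with the entropy in the role of the barrier.

\subsection{Convex Control Problems}
Let $s_{t+1}=A_ts_t+B_ta_t+w_t$, where $s_1,w_1,w_2,\dots$ are independent and Gaussian, possibly degenerate or constant. Let every $c_t$ be $\mu$-strongly convex with an $L$-Lipschitz gradient, and put $\kappa=L/\mu$. The initial policy has arbitrary means and $\Sigma_t^0=\varsigma_0^2I$.

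Write $z=(s_1,a_1,\dots,s_T,a_T)$ and $f(z)=\sum_tc_t(s_t,a_t)$. We generate the actions of all policies as $a_t=m_t(s_t)+\Sigma_t^{1/2}\zeta_t$ from the same independent standard normal vectors $\zeta_t$. Let $\Aff$ be the affine space of random trajectories that obey the dynamics and in which every $a_t$ is an affine function of $(s_1,w_{<t},\zeta_{\le t})$. This is the disturbance feedback parameterization \citep{Goulart06}, and it contains the trajectory of every linear-Gaussian policy. Let $z^*$ minimize $\EE f$ on $\Aff$, and let $J^*=\EE f(z^*)$. By Jensen's inequality $z^*$ does not depend on $\zeta$. For all $\tilde z\in\Aff$,
\begin{equation}
\label{eq:growth}
\EE[\nabla f(z^*)^\top(\tilde z-z^*)]=0,\qquad\frac\mu2\|\tilde z-z^*\|^2\le\EE f(\tilde z)-J^*\le\frac L2\|\tilde z-z^*\|^2.
\end{equation}
No linear-Gaussian policy costs less than $J^*$. For a deterministic system, no policy of any kind does.

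Let $\mathcal R_t$ be the subspace of states that the noise-free system can reach at time-step $t$ from $s_1=0$. We assume that one of two excitation conditions holds with a constant $c_0\ge1$.
\begin{itemize}
\item[(a)] The covariances of $s_1$ and of all $w_t$ are at least $\varsigma_0^2I/c_0$, we have $|B_t|\le c_0$, and the trajectory of $\pi^0$ has total variance at most $c_0\varsigma_0^2$.
\item[(b)] Every $x\in\mathcal R_t$ can be reached using only the last $n$ actions before time-step $t$, with $\sum_j|a_j|\le c_0|x|$.
\end{itemize}
Define
\[
\Delta_i=J(\pi^i)-J^*,\qquad\Gamma=\frac{\kappa\Delta_0}{\mu\varsigma_0^2},\qquad X=4T(d_s+d_a)\kappa c_0\Gamma,\qquad\varsigma_i=\varsigma_0e^{-\beta_0i/d_a}.
\]
Eq.~\eqref{eq:growth} gives $\Gamma\ge1/2$, so $X\ge4$. In this section a \emph{constant} is absolute under (a), and depends only on $n$ and $d_a$ under (b). We write $x\lesssim y$ if $x\le X^{C'}y$ for a constant $C'$, and $O(y)$ for a term whose absolute value is $\lesssim y$. The hyper-parameters are assumed to satisfy
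\begin{equation}
\label{eq:window}
X^C\epsilon\le\beta_0\le X^{-C}\sqrt\epsilon,
\end{equation}
where the constant $C$ is chosen large compared to the finitely many constants $C'$ below. This forces $\epsilon\le X^{-4C}$. One admissible choice is $\epsilon=X^{-4C}$ and $\beta_0=\epsilon^{3/4}$.

We allow the program \eqref{eq:moto} to be solved with a quadratic estimate $\hat Q_t$, having coefficients $\hat g_t$ and $\hat H_t$, and with an estimate $\hat\rho_t$. The evaluation at iteration $i$ is \emph{accurate} if, for all $t$ and all affine functions $u$,
\begin{equation}
\label{eq:accurate}
\|(\hat Q_t-\tilde Q_t)(s_t,a_t)\|\le\epsilon\mu\varsigma_i^2,\qquad\big|\EE_{\hat\rho_t}u^2-\EE_{\rho_t}u^2\big|\le\epsilon\,\EE_{\rho_t}u^2.
\end{equation}
Exact evaluation is of course accurate.

\subsection{Analysis of One Iteration}
We will prove by induction that
\begin{equation}
\label{eq:invariant}
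\det\Sigma_t^i=\varsigma_i^{2d_a}\ \text{ for all }t,\qquad\Delta_i\le3\Gamma\mu\varsigma_i^2.
\end{equation}
In this subsection we fix $i$, assume Eqs.~\eqref{eq:accurate} and \eqref{eq:invariant} at iterations $0,\dots,i$, and drop the index. Thus $\|z-z^*\|^2\le6\Gamma\varsigma^2$.

Let $Z_t$ be the closed-loop response to an impulse in $a_t$: adding $v$ to $a_t$, with all noises fixed, adds $Z_tv$ to the trajectory. Every $\tilde z\in\Aff$ satisfies
\begin{equation}
\label{eq:impulse}
\tilde z-z=\sum_tZ_tv_t,\qquad v_t=(\tilde a_t-a_t)-K_t(\tilde s_t-s_t),\qquad\tilde s_t-s_t\in\mathcal R_t.
\end{equation}
The first lemma states that the invariant controls the conditioning of the whole problem. Its proof is given in Appendix~\ref{app:reg}.

\begin{lemma}
\label{lem:reg}
For every time-step,
\begin{gather*}
\varsigma^2I\lesssim\Sigma_t\lesssim\varsigma^2I,\qquad|Z_t|\lesssim1,\qquad\mu I\preceq H_t\lesssim\mu I,\qquad\|g_t\|\lesssim\mu\varsigma,\\
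\|\hat g_t-g_t\|\lesssim\epsilon\mu\varsigma,\qquad|\hat H_t-H_t|\lesssim\epsilon\mu,\qquad\tfrac12H_t\preceq\hat H_t\preceq2H_t.
\end{gather*}
Moreover, for $x\in\mathcal R_t$ and every affine function $u$ with linear part $U$, we have $|K_tx|\lesssim|x|$ and $|Ux|\lesssim\|u\|\,|x|/\varsigma$.
\end{lemma}

We describe a new controller by $u=m_t'-m_t$ and the symmetric matrix $D=\Sigma_t'^{1/2}-\Sigma_t^{1/2}$. Then
\begin{equation}
\label{eq:Slin}
S_t=\Lambda_t(u,D)+\tfrac12\EE[u^\top H_tu]+\tfrac12\tr(H_tD^2),\qquad\Lambda_t(u,D)=\EE[g_t^\top u]+\tr(H_t\Sigma_t^{1/2}D).
\end{equation}
By Lemma~\ref{lem:reg} and Eq.~\eqref{eq:KL}, $\KL_t\le2\epsilon$ implies $\|u\|+|D|\lesssim\sqrt\epsilon\,\varsigma$. Conversely, $\|u\|+|D|\lesssim r\varsigma$ with $r\le\sqrt\epsilon$ implies $\KL_t\lesssim r^2$. By Eq.~\eqref{eq:accurate} and Lemma~\ref{lem:reg}, the estimated KL is within a factor two of $\KL_t$, and the estimated objective equals $S_t+O(\epsilon\mu\varsigma^2)$ whenever $\KL_t\le2\epsilon$.

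The next lemma shows that the quadratic fit captures the first variation of the true cost exactly, and that the remainder is of second order in the step.

\begin{lemma}
\label{lem:var}
Let $v=v^-+D\zeta_t$, where $v^-$ is affine in $(s_1,w_{<t},\zeta_{<t})$ and $D$ is symmetric. Then
\begin{equation}
\label{eq:first}
\EE[\nabla f(z)^\top Z_tv]=\Lambda_t\big(\EE[v^-|s_t],D\big).
\end{equation}
Furthermore, if a policy $\pi'$ has $\KL_t\le2\epsilon$ for all $t$, then $J(\pi')-J(\pi)=\sum_tS_t+O(\epsilon\mu\varsigma^2)$.
\end{lemma}

\begin{proof}
The conditional expectation of $Z_t^\top\nabla f(z)$ given $(s_1,w_{<t},\zeta_{\le t})$ is $\nabla_aQ_t(s_t,a_t)$. By joint Gaussianity, $\EE[v|s_t,a_t]$ is affine. In $\EE[\nabla_aQ_t^\top v]$ we may therefore replace $\nabla_aQ_t$ by its affine projection $\nabla_a\tilde Q_t=g_t(s_t)+H_t\Sigma_t^{1/2}\zeta_t$. Since $\zeta_t$ is independent of $(s_t,v^-)$, Eq.~\eqref{eq:first} follows.

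For the trajectory $z'$ of $\pi'$, Eq.~\eqref{eq:impulse} holds with $v_t=u_t(s_t)+D_t\zeta_t+e_t$, where $e_t=u_t(s_t')-u_t(s_t)$. By Lemma~\ref{lem:reg}, $\|e_t\|\lesssim\sqrt\epsilon\,\|z'-z\|$. Hence $\|z'-z\|\lesssim\sqrt\epsilon\,\varsigma+\sqrt\epsilon\,\|z'-z\|$. As $\epsilon\le X^{-4C}$, the last term can be absorbed, which gives $\|z'-z\|\lesssim\sqrt\epsilon\,\varsigma$ and $\|e_t\|\lesssim\epsilon\varsigma$. By smoothness,
\[
J(\pi')-J(\pi)=\sum_t\EE[\nabla f(z)^\top Z_tv_t]+O(\epsilon\mu\varsigma^2).
\]
Since $z^*+Z_te_t\in\Aff$, Eq.~\eqref{eq:growth} shows that the contribution of $e_t$ is $\EE[(\nabla f(z)-\nabla f(z^*))^\top Z_te_t]=O(\epsilon\mu\varsigma^2)$. By Eqs.~\eqref{eq:first} and \eqref{eq:Slin}, the rest of the $t$-th term is $\Lambda_t(u_t,D_t)=S_t+O(\epsilon\mu\varsigma^2)$.
\end{proof}

In Sec.~\ref{sec:tower} the variances of different time-steps drifted apart. Under Eq.~\eqref{eq:window} this cannot happen.

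\begin{lemma}
\label{lem:active}
The entropy constraint is active at every time-step.
\end{lemma}

\begin{proof}
Otherwise $\omega=0$ and $\eta>0$, so the estimated KL equals $\epsilon$. By Eq.~\eqref{eq:closed}, $\Sigma_t'^{-1}=\Sigma_t^{-1}+\hat H_t/\eta$ and $u=-\Sigma_t'\hat g_t/\eta$. The entropy constraint gives $|\Sigma_t^{1/2}\hat H_t\Sigma_t^{1/2}|/\eta\le e^{2\beta_0}-1$, hence $1/\eta\lesssim\beta_0/(\mu\varsigma^2)$ by Lemma~\ref{lem:reg}. It follows that $\|u\|+|D|\lesssim\beta_0\varsigma$ and $\epsilon\lesssim\beta_0^2$. This contradicts Eq.~\eqref{eq:window}.
\end{proof}

\subsection{Global Convergence}
It remains to compare the update with two feasible candidates. One only reduces the exploration, and the other moves towards the optimum.

\begin{theorem}
\label{th:poly}
Under (a) or (b) there is a constant $C$ with the following property. If Eq.~\eqref{eq:window} holds and the first $N$ evaluations are accurate, then $J(\pi^0)>J(\pi^1)>\dots>J(\pi^N)$ and
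\[
J(\pi^N)-J^*\le3\kappa\,e^{-2\beta_0N/d_a}\,\big(J(\pi^0)-J^*\big).
\]
\end{theorem}

\begin{proof}
The displayed bound is the second part of Eq.~\eqref{eq:invariant}. The invariant holds at $i=0$, and we assume it up to iteration $i$. Lemma~\ref{lem:active} gives its first part at iteration $i+1$.

The first candidate keeps the mean and multiplies $\Sigma_t$ by $e^{-2\beta_0/d_a}$. It has $\KL_t\lesssim\beta_0^2$, so it is feasible. Since $\tr(H_t\Sigma_t)\ge\mu d_a\varsigma^2$ by the arithmetic-geometric mean inequality, it achieves $S_t\le-\beta_0\mu\varsigma^2/2$.

For the second candidate, let $Z_t^0$ be the responses of the initial policy, and put $z^\circ=z^*+\varsigma\sum_tZ_t^0\zeta_t\in\Aff$ and $J^\circ=\EE f(z^\circ)$. Eq.~\eqref{eq:growth} applied to $\pi^0$ gives $\varsigma_0^2\sum_t|Z_t^0|_F^2\le2\Delta_0/\mu$. Applied to $z^\circ$, it then gives
\begin{equation}
\label{eq:comp}
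J^\circ-J^*\le\Gamma\mu\varsigma^2,\qquad\|z^\circ-z\|\lesssim\varsigma.
\end{equation}
In Eq.~\eqref{eq:impulse} for $z^\circ$ we have $v_t=v_t^-+D_t^\circ\zeta_t$ with $D_t^\circ=\varsigma I-\Sigma_t^{1/2}$, and $\|v_t\|\lesssim\varsigma$ by Lemma~\ref{lem:reg}. The function $u_t^\circ=\EE[v_t^-|s_t]$ is affine and $\|u_t^\circ\|+|D_t^\circ|\lesssim\varsigma$. By convexity of $f$ and Eq.~\eqref{eq:first},
\[
\sum_t\Lambda_t(u_t^\circ,D_t^\circ)=\EE[\nabla f(z)^\top(z^\circ-z)]\le J^\circ-J(\pi).
\]
The second candidate is $(hu_t^\circ,hD_t^\circ)$ with $h=X^{-C_1}\sqrt\epsilon$. It meets the KL constraint for a suitable constant $C_1$. The square root of its covariance is $(1-h)\Sigma_t^{1/2}+h\varsigma I$, so by concavity of $\log\det$ it loses no entropy. By Eq.~\eqref{eq:Slin} it achieves $\sum_tS_t\le-h(J(\pi)-J^\circ)+O(\epsilon\mu\varsigma^2)$.

At each time-step the update does at least as well as both candidates in the estimated objective. Lemma~\ref{lem:var} thus yields
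\[
\Delta_{i+1}\le\Delta_i-\max\big\{\tfrac12\beta_0\mu\varsigma^2,\ h(J(\pi)-J^\circ)\big\}+O(\epsilon\mu\varsigma^2).
\]
For $C$ large, Eq.~\eqref{eq:window} makes the last term at most $\beta_0\mu\varsigma^2/4$, and ensures $h\ge5\beta_0$ and $e^{-2\beta_0}\ge2/3$. In particular $\Delta_{i+1}<\Delta_i$. If $\Delta_i\le2\Gamma\mu\varsigma_i^2$, this already gives $\Delta_{i+1}\le3\Gamma\mu\varsigma_{i+1}^2$. Otherwise $J(\pi)-J^\circ\ge\Delta_i/2$ by Eq.~\eqref{eq:comp}, and $\mu\varsigma_i^2\le\Delta_i$. Then
\[
\Delta_{i+1}\le(1-h/2+\beta_0/4)\Delta_i\le(1-2\beta_0)\Delta_i\le3\Gamma\mu\varsigma_{i+1}^2.\qedhere
\]
\end{proof}

With $\epsilon=X^{-4C}$ and $\beta_0=\epsilon^{3/4}$, the initial gap is reduced by a factor $\delta\le1/2$ in $N\lesssim\log(1/\delta)$ iterations. For deterministic systems the regression noise shrinks as fast as the accuracy demanded by Eq.~\eqref{eq:accurate}. This gives a model-free guarantee, proved in Appendix~\ref{app:samples}.

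\begin{corollary}
\label{cor:samples}
Let $s_1$ and the dynamics be deterministic, and assume (b) and Eq.~\eqref{eq:window}. At each iteration draw $M$ new rollouts, fit $\hat Q_t$ to the observed costs-to-go by ordinary least squares, and fit a Gaussian $\hat\rho_t$ by maximum likelihood. If $M\ge X^CN/(\epsilon^2p)$, the conclusions of Theorem~\ref{th:poly} hold with probability at least $1-p$.
\end{corollary}

For the hyper-parameters above, a total of $MN\lesssim\log^2(1/\delta)/p$ rollouts suffices. Finally, Theorems~\ref{th:tower} and \ref{th:poly} can be applied to the same problem with the same step-size.

\begin{corollary}
\label{cor:gap}
There is an absolute constant $c$ such that the following holds for all large $T$. Run MOTO with exact evaluation on the linear task with $\ell=T^2$ and $\epsilon=T^{-4c}$. If $\beta_0=T^{-c}\sqrt\epsilon$, the initial gap is reduced by a factor $\delta$ within $\lceil T^{3c}\log(12T^3/\delta)\rceil$ iterations. If $2C_0\sqrt\epsilon/T\le\beta_0\le\sqrt\epsilon/2$, then $J(\pi^i)\ge TJ^*/8$ for all $i\le\tow(T-1)$.
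\end{corollary}

\begin{proof}
The task satisfies (b) with $n=c_0=d_a=1$ and has $\kappa\le4T^3$. Its initial cost, and hence $X$, is polynomial in $T$. So the first choice of $\beta_0$ satisfies Eq.~\eqref{eq:window} when $c$ is large. The second satisfies Eq.~\eqref{eq:ell} when $T$ is large.
\end{proof}

\section{A Single Trust Region for the Whole Trajectory}
\label{sec:joint}
Other methods constrain only the average of the KL over the time-steps \citep{Schulman15,Pajarinen19}. The corresponding \emph{joint update} minimizes $\sum_tS_t$ subject to $\sum_t\KL_t\le T\epsilon$ and to a total entropy loss of at most $T\beta_0$. Its solution is Eq.~\eqref{eq:closed} with multipliers common to all time-steps. For $\beta_0=\infty$ it is a natural gradient step in the natural parameters of the policy \citep{Pajarinen19}.

Consider the scalar LQR
\[
s_{t+1}=2s_t+a_t+w_t,\qquad s_1,w_t\sim\Normal(0,1),\qquad c_t(s,a)=a^2/2,
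\]
for which $\inf J=0$. We use exact evaluation and start from the stabilizing policy $K_t=-3/2$, $k_t=0$, $\sigma_t=1$. It has $\EE s_t^2\le8/3$ and $J(\pi^0)\le7T/2$. The biases remain zero. Write $K_t=-x_t$ and $V_t(s)=P_ts^2/2+\text{const}$, with $P_{T+1}=0$. Then
\begin{equation}
\label{eq:lqr}
\begin{gathered}
P_t=x_t^2+(2-x_t)^2P_{t+1},\qquad H_t=1+P_{t+1},\\
2J=\sum_t(x_t^2\,\EE s_t^2+\sigma_t^2)=P_1+\sum_t(P_{t+1}+H_t\sigma_t^2).
\end{gathered}
\end{equation}
The update moves $x_t$ a fraction $\alpha_t=H_t\sigma_t^2/(\eta+H_t\sigma_t^2)$ of the way to $\hat x_t=2P_{t+1}/(1+P_{t+1})$. Let $\alpha=\max_t\alpha_t$, and let $\bar\sigma$ be the geometric mean of the $\sigma_t$.

\begin{lemma}
\label{lem:joint}
At every iteration $J'\le J$, $0\le P_t\le3$ and $0\le\hat x_t\le x_t\le3/2$. Moreover $\bar\sigma/2\le\sigma_t\le2\bar\sigma$ and $\alpha_t\ge\alpha/16$. For every $0\le\alpha_0\le\min_t\alpha_t$,
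\begin{equation}
\label{eq:jointsteps}
P_t'\le(1-\alpha_0)P_t+4\alpha_0P_{t+1},\qquad\log(\bar\sigma/\bar\sigma')\ge\min\{\beta_0,1/32\}\,\alpha.
\end{equation}
\end{lemma}

\begin{proof}
The convex function $x^2+(2-x)^2P_{t+1}$ has its minimum at $\hat x_t$, with value $R_t=4P_{t+1}/(1+P_{t+1})\le P_t$. A backward induction gives $P_t'\le(1-\alpha_t)P_t+\alpha_tR_t\le P_t$, and the first part of Eq.~\eqref{eq:jointsteps} follows. Initially $P_t\le3$ and $\hat x_t\le x_t=3/2$. As $P_t$ and $\hat x_t$ do not increase, the bounds on $P_t$ and $x_t$ persist. We also have $\sum_tH_t\sigma_t'^2\le\sum_tH_t\sigma_t^2$, since otherwise keeping the old variances would be feasible and better. Thus $J'\le J$ by Eq.~\eqref{eq:lqr}.

The vector $(\sigma_t'^{-2})_t$ is a non-negative combination of $(\sigma_t^{-2})_t$ and $(H_t)_t$, and $H_t\in[1,4]$. So any two variances stay within a factor $4$, and any two $\alpha_t$ within a factor $16$. If $\omega>0$ then $\log(\bar\sigma/\bar\sigma')=\beta_0$. If $\omega=0$ then $\log(\sigma_t/\sigma_t')=-\frac12\log(1-\alpha_t)\ge\alpha_t/2\ge\alpha/32$ for all $t$.
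\end{proof}

Information about the end of the horizon travels backward at a speed proportional to $\alpha$. By Lemma~\ref{lem:joint}, entropy is lost at a proportional speed.

\begin{theorem}
\label{th:joint}
Let $T\ge40$ and $\beta=\min\{\beta_0,1/32\}$. On this LQR the joint update satisfies
\[
J(\pi^i)\ge T/5\qquad\text{for all }i\le\frac{e^{\beta T/40}}{12\sqrt{T\epsilon}}.
\]
If $\beta_0\le\sqrt\epsilon/(800T)$, then $J(\pi^i)\le34\,Te^{-2\beta_0i}$ for all $i$.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Let $y_t=3/2-x_t\ge0$ and $e_t=3-P_t\in[0,3]$. By Eq.~\eqref{eq:lqr},
\[
e_t=(\tfrac12+y_t)^2e_{t+1}-4y_t^2\le\frac{e_{t+1}}4+3y_t,\qquad\frac32-\hat x_t=\frac{e_{t+1}}{2(4-e_{t+1})}\le\frac{e_{t+1}}2.
\]
Put $Y=\sum_t2^{T-t}y_t$ and $E=\sum_t2^{T-t}e_{t+1}$. The first inequality gives $E\le3+E/2+6Y$, and the second gives $Y'\le Y+\alpha E/2$. Hence $1+2Y'\le(1+6\alpha)(1+2Y)$. Let $\tau_i$ be the sum of $\alpha$ over the iterations before $i$. Then $1+2Y^i\le e^{6\tau_i}$, and $\bar\sigma^i\le e^{-\beta\tau_i}$ by Lemma~\ref{lem:joint}.

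Up to and including the first iteration with $\tau_i\ge T/40$, we have $\tau_i\le T/40+1$. So $y_t\le2^{-T/2-1}e^{6+0.15T}\le1/4$ for all $t\le T/2$. From that iteration on, $\sigma_t\le2e^{-\beta T/40}$. Since $\EE s_t^2\ge1$, the KL constraint then limits the change of $x_t$ to $\sqrt{2T\epsilon}\,\sigma_t\le3\sqrt{T\epsilon}\,e^{-\beta T/40}$ per iteration. In the stated range of $i$ we therefore have $x_t\ge1$ for $t\le T/2$, and $J\ge\frac12\lfloor T/2\rfloor\ge T/5$.

\emph{Upper bound.} Let $\alpha_0=\sqrt\epsilon/200$. We show by induction that every iteration has $\min_t\alpha_t\ge\alpha_0$ and an active entropy constraint. Assume this before iteration $i$, so that $\bar\sigma=e^{-\beta_0i}$. By Eq.~\eqref{eq:jointsteps}, $\Psi=\sum_t8^tP_t$ has contracted by a factor $1-\alpha_0/2$ per iteration, so $\Psi\le4\cdot8^Te^{-\alpha_0i/2}$. By Eq.~\eqref{eq:lqr} and $\sigma_t^2\le4$, the quantity $W=\sum_tx_t^2\,\EE s_t^2$ is at most $\min\{7T,\Psi\}$. With $\lambda=4\beta_0/\alpha_0\le1/T$,
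\[
W\le(7T)^{1-\lambda}\Psi^\lambda\le63\,Te^{-2\beta_0i}.
\]
This gives the bound on $J(\pi^i)$, and also $\sum_t(x_t-\hat x_t)^2\,\EE s_t^2/\sigma_t^2\le252\,T$.

Suppose that $\alpha\le1/2$. Then $\eta>0$ and $b_t=\log(\sigma_t/\sigma_t')=-\frac12\log(1-\alpha_t)-\frac12\log(1+\omega/\eta)$. The first term lies in $[0,\alpha]$ and $\sum_tb_t\ge0$, so $|b_t|\le\alpha$ and $\varphi(b_t)\le2\alpha^2$. The KL constraint is active, hence $T\epsilon\le126\,T\alpha^2+2T\alpha^2$. In all cases $\alpha\ge\sqrt\epsilon/12$, and therefore $\alpha_t\ge\alpha_0$. Finally, $\omega=0$ would give $\log(\bar\sigma/\bar\sigma')\ge\alpha_0/2>\beta_0$. So the entropy constraint is active.
\end{proof}

In Theorem~\ref{th:joint} the quadratic model is exact, the state distributions are Gaussian and no iteration increases the cost. These properties alone are thus compatible with an exponential running time.

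\section{Related Work}
\label{sec:related}
Bounds on the effect of one conservative update go back to \citet{Kakade02} and \citet{Schulman15}, and \citet{Akrour18} adapted them to the expected KL. Their bound contains the supremum over states of an expected advantage, which is infinite when that advantage is a non-constant quadratic. Lemma~\ref{lem:var} avoids this supremum for convex control problems. To our knowledge, Theorem~\ref{th:poly} is the first global convergence guarantee for MOTO.

The entropy constraint comes from the stochastic search method of \citet{Abdolmaleki15}, and the idea that non-stationarity makes it more important in sequential problems is due to \citet{Akrour18}. \citet{Pajarinen19} showed that natural gradient updates of a Gaussian policy drive its entropy down, connected this to premature convergence, and proposed entropy control as a remedy. \citet{Bhole26} prove that exploration dies out under KL-regularized policy iteration for adaptive LQR, and prevent this by tempering. That entropy collapses is therefore known. Our contribution is its price in iterations as a function of the horizon, and the fact that this price compounds across time-steps. Separate trust regions per time-step or per state are also used by \citet{Chebotar17} and \citet{Otto21}, whose algorithms we do not analyze.

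Chains in which each coordinate waits for its neighbor are a standard tool for lower bounds in optimization \citep{Du17,Carmon20}, and our task borrows this idea. The closest result in reinforcement learning is that of \citet{Li23}. They use a chain of states to show that softmax policy gradient with discount factor $\gamma$ can need $|\mathcal S|^{2^{\Omega(1/(1-\gamma))}}$ iterations. In their construction, each link raises the waiting time to a constant power through vanishing gradients. In ours the steps are normalized by a trust region, the underlying problem is convex, and each link exponentiates the waiting time.

Global convergence of policy gradient methods is known for the LQR \citep{Fazel18,Hambly21} and for its entropy-regularized versions \citep{Giegrich24,Zhu26}. There is no conflict with Theorem~\ref{th:joint}: our LQR has no state cost and its optimal state variance is exponential in $T$, which the usual assumptions and constants exclude or reflect. The second part of that theorem shows that these features do not by themselves make the update slow. \citet{Sun21} derive global optimality of policy gradient from convex reparameterizations, a principle we use in Theorem~\ref{th:poly}. For non-linear systems, \citet{Pfrommer23} prove convergence to approximately stationary trajectories using learned local linear models.

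\section{Conclusion}
We have shown that the rate of entropy reduction can decide whether trajectory-based policy optimization is efficient at all. On one convex problem and with one step-size, MOTO runs in polynomial time for a slow rate and in non-elementary time for a faster one. A common trust region for all time-steps does not remove the need to control the entropy.

The results have several limits. The lower bounds assume exact evaluation, and estimation noise could change how the variances evolve. For $\beta_0>\sqrt\epsilon/2$ the tower is proved only on the non-linear task. The positive results need linear dynamics and a small step-size. Their exponents are not optimized, and under condition (b) they depend on $n$ and $d_a$. The transition in $\beta_0/\sqrt\epsilon$ is located only up to polynomial factors. Finally, the safe rate depends on constants of the problem that a model-free learner does not know. Since the tower relies on a variance that cannot grow again, a natural next step is an entropy bound that allows a controller to recover its exploration when it falls behind its greedy mean.

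\appendix
\section{Conditioning along the Iterations}
\label{app:reg}
We prove Lemma~\ref{lem:reg}. The block of $Z_t$ corresponding to $a_t$ is the identity, so $Z_t^\top Z_t\succeq I$. Up to a function of $s$, the map $a\mapsto Q_t(s,a)$ is an average of functions $a\mapsto f(z_0+Z_ta)$. Hence
\begin{equation}
\label{eq:H}
\mu I\preceq H_t\preceq L|Z_t|^2I.
\end{equation}
Decomposing $\hat Q_t-\tilde Q_t$ into Hermite polynomials of $\zeta_t$, Eq.~\eqref{eq:accurate} gives
\begin{equation}
\label{eq:hermite}
\|\Sigma_t^{1/2}(\hat g_t-g_t)\|^2+\tfrac12\big|\Sigma_t^{1/2}(\hat H_t-H_t)\Sigma_t^{1/2}\big|_F^2\le(\epsilon\mu\varsigma^2)^2.
\end{equation}
The claims about $\hat g_t$ and $\hat H_t$ follow from Eqs.~\eqref{eq:H} and \eqref{eq:hermite} as soon as $\varsigma^2I\lesssim\Sigma_t$.

\emph{Under condition (b).} Since $z^*$ does not depend on $\zeta$,
\[
\sum_t|Z_t\Sigma_t^{1/2}|_F^2\le\|z-z^*\|^2\le6\Gamma\varsigma^2.
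\]
Thus $\Sigma_t\preceq6\Gamma\varsigma^2I$. As $\det\Sigma_t=\varsigma^{2d_a}$, we get $\Sigma_t\succeq(6\Gamma)^{1-d_a}\varsigma^2I$, and then $|Z_t|\lesssim1$.

Let $x\in\mathcal R_t$ be reached by actions $a_j$, $\max\{1,t-n\}\le j<t$, as in (b). The same actions are produced in closed loop by impulses $v_j$, where $v_j$ is $a_j$ minus the $a_j$-component of $\sum_{l<j}Z_lv_l$. Therefore
\[
\sum_j|v_j|\le(1+\max_l|Z_l|)^nc_0|x|\lesssim|x|.
\]
The $s_t$- and $a_t$-components of $\sum_jZ_jv_j$ are $x$ and $K_tx$, so $|K_tx|\lesssim|x|$. Let $Z_{j,t}$ be the block of $Z_j$ corresponding to $s_t$. The contribution of $\zeta_j$ to the variance of $u(s_t)$ is $|UZ_{j,t}\Sigma_j^{1/2}|_F^2\le\|u\|^2$. Hence $|Ux|\le\sum_j|UZ_{j,t}|\,|v_j|\lesssim\|u\|\,|x|/\varsigma$.

\emph{Under condition (a).} Let $z^0$ be the trajectory of $\pi^0$. We have $\|z-z^0\|\le\|z-z^*\|+\|z^0-z^*\|\lesssim\varsigma_0$, so the total variance of $z$ is $\lesssim\varsigma_0^2$. Let $\Phi_t$ be the closed-loop response to an impulse in $s_t$. The noise entering $s_t$ contributes at least $|\Phi_t|^2\varsigma_0^2/c_0$ to this variance, so $|\Phi_t|\lesssim1$. Consequently $|K_t|\le|\Phi_t|\lesssim1$ and $|Z_t|\le1+|\Phi_{t+1}||B_t|\lesssim1$, where $\Phi_{T+1}=0$. The covariance of $s_t$ is at least $\varsigma^2I/c_0$, which gives the bound on $|Ux|$.

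By Eq.~\eqref{eq:H}, the condition number of $H_t$ is at most some $\bar\kappa\lesssim1$ at all iterations up to the current one. We show by induction over these iterations that the condition number of $\Sigma_t$ is at most $4\bar\kappa$. This holds initially. When it holds, the value of $\det\Sigma_t$ gives $\varsigma^2I\lesssim\Sigma_t\lesssim\varsigma^2I$, and so $\frac12H_t\preceq\hat H_t\preceq2H_t$. By Eq.~\eqref{eq:closed}, $\Sigma_t'^{-1}$ is then a non-negative combination of two positive definite matrices with condition number at most $4\bar\kappa$, and it inherits this bound.

\emph{The gradient.} As in the proof of Eq.~\eqref{eq:first}, which does not use Lemma~\ref{lem:reg}, we have $\|g_t\|^2=\EE[\nabla f(z)^\top Z_tg_t(s_t)]$. Since $z^*+Z_tg_t(s_t)\in\Aff$, Eq.~\eqref{eq:growth} allows us to subtract $\nabla f(z^*)$ from $\nabla f(z)$. This gives $\|g_t\|\le L|Z_t|\,\|z-z^*\|\lesssim\mu\varsigma$.\qed

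\section{Accuracy of Monte-Carlo Evaluation}
\label{app:samples}
We prove Corollary~\ref{cor:samples}. Condition on the past, and suppose that all earlier evaluations were accurate, so that Eq.~\eqref{eq:invariant} holds. Here $z^*$ is deterministic. Fix $t$ and expand the cost-to-go $Y=\sum_{r\ge t}c_r(s_r,a_r)$ to first order at $z^*$. The linear term is a linear function of $s_t-s_t^*$ and of $a_r-a_r^*$, $r\ge t$. By optimality of $z^*$ it vanishes whenever $s_t=s_t^*$, so it depends on $s_t$ alone. Thus $Y$ is an affine function of $s_t$ plus a remainder $R$ with $|R|\le\frac L2|z-z^*|^2$.

The fourth moment of a quadratic polynomial of Gaussian variables is at most $81$ times the square of its second moment, and $\EE|z-z^*|^4\le3\|z-z^*\|^4$. Hence $(\EE R^4)^{1/4}\lesssim\mu\varsigma^2$. The residual $e=Y-\tilde Q_t(s_t,a_t)$ equals $R$ minus its projection on the quadratic functions of $(s_t,a_t)$. So also $(\EE e^4)^{1/4}\lesssim\mu\varsigma^2$.

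Let $\phi$ be an orthonormal basis of these quadratic functions. Then $\EE|\phi|^4\lesssim1$ and $\EE[\phi e]=0$. Writing $\hat\EE$ for the average over the $M$ rollouts, Chebyshev's inequality gives
\[
\Pr\big(|\hat\EE\phi\phi^\top-I|>\epsilon\big)+\Pr\big(|\hat\EE\phi e|>\epsilon\mu\varsigma^2/2\big)\lesssim\frac1{M\epsilon^2}.
\]
Outside these two events, $\|\hat Q_t-\tilde Q_t\|=|(\hat\EE\phi\phi^\top)^{-1}\hat\EE\phi e|\le\epsilon\mu\varsigma^2$. The maximum likelihood Gaussian has the empirical first and second moments of $s_t$, and affine functions of $s_t$ lie in the span of $\phi$. So the second part of Eq.~\eqref{eq:accurate} holds too. A union bound over the $T$ time-steps and the $N$ iterations completes the proof.\qed

\end{document}
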